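# Admissible Estimators of a Nonparametric Mean Need Not Be Extended Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dominated model with a compact action space and a continuous loss, the admissible procedures form a complete class, and each of them is extended Bayes. We show that both statements fail for estimating the mean of an arbitrary distribution on $[0,1]$ from $n\ge2$ independent observations under squared error. We construct an admissible Borel estimator whose Bayes risk exceeds the optimum by at least $\epsilon_0/n^2$ under every prior, where $\epsilon_0>0$ is a universal constant. We also construct an estimator that no admissible estimator matches or improves upon. It follows that Stein's condition is not necessary for admissibility in this problem, and that Blyth's method is incomplete. The first construction also answers a question of Duanmu and Roy: an admissible procedure need not be nonstandard Bayes among all internal procedures.

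## 1. Introduction

Since Wald [21], the frequentist case for Bayesian methods has rested on two theorems. The first says that nothing is lost by using only admissible procedures. The second says that every admissible procedure is *extended Bayes*: for each $\epsilon>0$, its Bayes risk is within $\epsilon$ of the optimum under some prior. The classical proofs use compactness of the set of procedures, which is normally obtained from a dominating measure. Fully nonparametric models have no such measure.

Duanmu and Roy [7] proved a substitute for the second theorem that needs no regularity conditions. Under a suitable nonstandard prior, an admissible procedure is optimal up to an infinitesimal among the extensions of *standard* procedures. They asked whether it can fail to be optimal among all *internal* procedures [7, §9 (ii), (vii)]. By transfer, this asks whether Wald's conclusion can fail. The question matters most for ordinary nonparametric problems, where one might hope that domination is only a convenience of proof.

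We answer it in the simplest such problem. Let $X_1,\dots,X_n$ be independent with an arbitrary common distribution $P$ on $[0,1]$, and estimate the mean of $P$ under squared error. The parameter, sample and action spaces are compact, the model is weakly continuous, and the loss is jointly continuous and strictly convex in the action. As usual, estimators are Borel functions. Write $r$ for risk and for Bayes risk.

**Theorem 1.1.** *There is a constant $\epsilon_0>0$ such that, for every $n\ge 2$, some admissible estimator $\delta$ satisfies*
$$r(\pi,\delta)\ \ge\ \inf_{\delta'}r(\pi,\delta')+\frac{\epsilon_0}{n^2}\qquad\text{for every prior }\pi .$$

**Theorem 1.2.** *For every $n\ge2$ there is an estimator $\delta$ such that every estimator whose risk nowhere exceeds that of $\delta$ is inadmissible. Hence the admissible estimators do not form a complete class, and there is no minimal complete class.*

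The restriction $n\ge2$ in Theorem 1.1 is necessary. For comparison, $n^{-2}$ is also the order by which the Bayes estimator under a fixed Dirichlet process prior improves on the sample mean.

To prove Theorem 1.1, we place an uncountable forest inside $[0,1]$ and study distributions carried by a vertex and some of its neighbours. A sample that reveals only one edge does not reveal which end is the centre. Our estimator treats the two possibilities symmetrically.

Any given prior essentially sees only finite trees. These can be rooted, and the end nearer the root is then a good guess for the centre. So our estimator is far from Bayes. However, a Baire category argument shows that no Borel estimator can gain this advantage on the whole forest at once. A stepwise argument turns this obstruction into exact admissibility.

### 1.1. Overview of the paper

Section 2 fixes notation and treats the case $n=1$, and Section 3 reviews earlier work. Sections 4 and 5 supply a rigidity lemma and the forest. Section 6 constructs, for every $n\ge2$, an admissible estimator that is not extended Bayes. Section 7 gives a second construction for large $n$, which completes the proof of Theorem 1.1. Section 8 proves Theorem 1.2. Section 9 draws the consequences for nonstandard Bayes optimality and Blyth's method, and Section 10 discusses limitations and open problems.

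## 2. Standard preliminaries

Let $\Theta$ be the set of Borel probability measures on $[0,1]$ with the weak topology, and let $m(P)$ be the mean of $P$. We write $\mathbb P_P$ and $\mathbb E_P$ for probability and expectation under i.i.d. sampling from $P$. The symbol $u^iv^j$ denotes a sample of $i$ copies of $u$ and $j$ copies of $v$.

### 2.1. Admissibility

An *estimator* is a Borel map $\delta:[0,1]^n\to[0,1]$. Its *risk* is $r(P,\delta)=\mathbb E_P(\delta-m(P))^2$.

**Definition 2.1.** An estimator is *admissible* if no estimator has risk nowhere larger and somewhere smaller. It is *extended admissible* if no estimator has risk everywhere smaller by a fixed positive amount.

By Jensen's inequality, replacing a randomized procedure by its mean action does not increase risk. Neither does averaging over permutations of the sample. So allowing randomization would not change our results. Moreover, $\delta$ is admissible as soon as every symmetric estimator with risk nowhere larger is equal to $\delta$.

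### 2.2. Bayes optimality

A *prior* is a Borel probability measure $\pi$ on $\Theta$, and $r(\pi,\delta)=\int r(P,\delta)\,\pi(dP)$.

**Definition 2.2.** The *excess Bayes risk* and the *gap* of $\delta$ are
$$e(\pi,\delta)=r(\pi,\delta)-\inf_{\delta'}r(\pi,\delta'),\qquad \operatorname{gap}(\delta)=\inf_\pi e(\pi,\delta).$$
The estimator is *extended Bayes* if its gap is zero.

Given $\delta$ and a bounded Borel function $h$ of the sample, put
$$G_h(P)=\mathbb E_P\big[(m(P)-\delta)\,h\big].$$
Then
$$r(P,\delta+sh)=r(P,\delta)-2sG_h(P)+s^2\,\mathbb E_Ph^2,\tag{2.1}$$
and truncating $\delta+sh$ to $[0,1]$ can only lower the risk. Taking $s=\int G_h\,d\pi$ gives the following bound.

**Lemma 2.3.** *If $|h|\le1$, then $e(\pi,\delta)\ge\big(\int G_h\,d\pi\big)^2$.*

### 2.3. Tame estimators

Call $\delta$ *tame* if, for each $\eta>0$, there is a Borel map $q:[0,1]\to[0,1]$ with finite range such that $|q(x)-x|\le\eta$ and $|\delta\circ q-\delta|\le\eta$ everywhere. Here $q$ acts on samples coordinatewise. Continuous estimators are tame. When $n=1$ every estimator is tame: partition $[0,1]$ according to the approximate value of $(x,\delta(x))$, and choose a point in each cell.

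**Theorem 2.4.** *Every tame extended admissible estimator is extended Bayes.*

*Proof.* Suppose $\operatorname{gap}(\delta)=\epsilon>0$. Take $q$ as above with $\eta<\epsilon/6$, and let $T$ be its range. Apply the minimax theorem to $r(\pi,f)-r(\pi,\delta)$, where $f\in[0,1]^{T^n}$ and $\pi$ is a prior on the simplex of distributions on $T$. This gives an $f$ with $r(Q,f)\le r(Q,\delta)-\epsilon$ for all $Q$ on $T$. If $Q$ is the image of $P$ under $q$, then
$$r(P,f\circ q)\le r(Q,f)+2\eta\le r(Q,\delta)-\epsilon+2\eta\le r(P,\delta)-\epsilon+6\eta .$$
So $\delta$ is not extended admissible. ∎

## 3. Prior work

The classical theory is due to Wald [21] and Le Cam [14]; see also [5, App. 4A]. Stein [18] gave a condition that characterizes admissibility under compactness and minimax assumptions. Its sufficiency is the basis of Blyth's method [3].

There are two established ways to dispense with domination. Le Cam [15] enlarges the set of procedures to include objects that need not be functions of the data. Alternatively, one can enlarge the set of priors. Heath and Sudderth [9] use finitely additive priors when the loss is bounded, and Duanmu and Roy [7] use nonstandard priors. Duanmu, Roy and Schrittesser [8] characterize admissibility itself by nonstandard priors. They raise the question of whether Blyth's method is complete, and prove that a nonstandard version of it is. For testing, Larsson, Ramdas and Ruf [13] obtain a general duality theorem using finitely additive measures.

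Minimax duality is known to fail in specially constructed undominated models. Examples come from Blackwell's theorem on probability limits [2] and from work on the separation of orthogonal sets of measures [16, 20]. In those examples the model is designed to contain the obstruction. Here the model and loss are given, and only the estimator can be chosen. In particular, every reweighting of every distribution that we use is also in the model, and priors on all of these must be ruled out. To our knowledge, neither Theorem 1.1 nor Theorem 1.2 was known for the nonparametric mean.

Admissibility in nonparametric problems is usually proved by stepwise Bayes arguments [4, 6, 10], and Section 4 is an argument of that kind. The forest in Section 5 is the bipartite double cover of the graph $\mathbb G_0$ of Kechris, Solecki and Todorčević [12], and Lemma 5.2 adapts their category argument. The statistical use of a branching tree goes back at least to Stone's Flatland example [19]. The use of a non-Borel projection in Section 8 follows an idea of Blackwell [1].

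## 4. Rigidity

It is convenient to sample from an abstract set $S$ whose elements carry *values* in $[0,1]$. The mean of a distribution on $S$ is its expected value. For $f,f':S^n\to[0,1]$, write $f'\preceq f$ if $r(P,f')\le r(P,f)$ for all finitely supported $P$ on $S$.

**Lemma 4.1.** *Let $k\ge0$, and let $g,g':\{0,1\}^k\to[0,1]$ be symmetric with $g'\preceq g$. Then $g'=g$ in each of the following cases:*

- *(a) $g$ is constant;*
- *(b) $g=1$ on every sample containing a $1$;*
- *(c) $g=0$ on every sample containing a $1$, and $g'(0^k)=g(0^k)$.*

*Proof.* Write $g_j$ for the value on samples with $j$ ones. For all $p\in[0,1]$,
$$\sum_{j}\binom kj p^j(1-p)^{k-j}\big[(g_j'-p)^2-(g_j-p)^2\big]\le0 .$$
Suppose that $J=\{j:g'_j\ne g_j\}$ is nonempty. In case (c), the term $j=\min J$ is positive and dominates as $p\downarrow0$. In case (b), if $\max J\ge1$, then that term is positive and dominates as $p\uparrow1$. If instead $J=\{0\}$, the sum is positive for $p<1$ close to $g_0$.

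In case (a), take $p=g$. This settles constants in $(0,1)$ and reduces the constant $0$ to (c). The constant $1$ falls under (b). ∎

**Lemma 4.2.** *Let $Z\subseteq S$ consist of two elements, with values $0$ and $1$. Let $f,f':S^n\to[0,1]$ be symmetric, with $f'\preceq f$ and $f'=f$ on $Z^n$. Suppose that, for all $1\le j\le n$ and $x\in(S\setminus Z)^j$, the section $f(x,\cdot)$ on $Z^{n-j}$ has the form (a) or (b). Then $f'=f$.*

*Proof.* Suppose the functions differ at a sample whose distinct entries outside $Z$ are $w_1,\dots,w_d$. For a multi-index $\nu$ with $|\nu|\le n$, let $w^\nu$ be the tuple containing $\nu_i$ copies of $w_i$. Let $J$ be the set of those $\nu$ for which $f'(w^\nu,\cdot)$ and $f(w^\nu,\cdot)$ differ somewhere on $Z^{n-|\nu|}$. Then $J$ is nonempty and $0\notin J$. The numbers $N(\nu)=\sum_i\nu_i(n+1)^i$ are distinct. Choose $\nu\in J$ with $N(\nu)$ least.

Given a distribution $Q$ on $Z$ and a small $s>0$, let $P_s$ put mass $s^{(n+1)^i}$ on $w_i$ and distribute the remaining mass according to $Q$. Only indices in $J$ contribute to $r(P_s,f')-r(P_s,f)$. Dividing by $s^{N(\nu)}$ and letting $s\downarrow0$ gives
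$$r\big(Q,f'(w^\nu,\cdot)\big)\le r\big(Q,f(w^\nu,\cdot)\big).$$
This holds for every $Q$, so the two sections agree by Lemma 4.1. This contradicts $\nu\in J$. ∎

## 5. A Borel forest

Let $\Omega$ be the set of binary sequences $(\omega_0,\omega_1,\dots)$ with infinitely many ones. Choose words $s_k\in\{0,1\}^k$, for $k\ge0$, such that each finite word is a prefix of $s_k$ for infinitely many $k$ in each residue class modulo $3$.

The vertex set is $V=\{0,1\}\times\Omega$. We call the first coordinate of a vertex its *side*. For every $k\ge0$, $\zeta\in\Omega$ and $\sigma\in\{0,1\}$, join
$$(\sigma,\ s_k0\zeta)\quad\text{to}\quad(1-\sigma,\ s_k1\zeta).$$
This edge has *level* $k$ and *type* $k\bmod3$. Each vertex lies on at most one edge of each level, and on exactly one of level $0$. Connected components are countable.

**Lemma 5.1.** *The graph is a forest. For each $t$ one can select, in a Borel way, one end of every edge of level less than $t$, called its $t$-parent, so that each vertex is the $t$-parent of all but at most one of its edges of level less than $t$.*

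*Proof.* First ignore sides. For each $\zeta$, the edges of level less than $t$ form a spanning tree of $\{w\zeta:w\in\{0,1\}^t\}$. Indeed, passing from $t$ to $t+1$ joins two such trees by a single edge. Root this tree at $0^t\zeta$, and select the end of each edge nearer the root. Restoring sides replaces each tree by two disjoint copies of it. ∎

In contrast, every Borel colouring of the edges looks the same from the two sides somewhere.

**Lemma 5.2.** *Let $\chi$ be a Borel colouring of the edges with finitely many colours, and let $U\subseteq\Omega$ be Borel and nonmeagre. There are $\omega\in U$ and colours $\chi_0,\chi_1,\chi_2$ such that, for each $i$, both $(0,\omega)$ and $(1,\omega)$ lie on infinitely many edges of type $i$ and colour $\chi_i$.*

*Proof.* Let $C_{\sigma,i}(\omega)$ be the set of colours that occur infinitely often among the edges of type $i$ at $(\sigma,\omega)$. Let $N(\omega)$ be the least level from which, for all $\sigma$ and $i$, only these colours occur. These data are Borel functions of $\omega$ with countably many values. So they are constant on a nonmeagre Borel set $U'\subseteq U$, and $U'$ is comeagre in the cylinder of some word $w$.

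Fix $i$, and choose $k\ge N$ with $k\equiv i\pmod 3$ such that $s_k$ extends $w$. For comeagrely many $\zeta$, both $s_k0\zeta$ and $s_k1\zeta$ lie in $U'$. The colour of the edge from $(0,s_k0\zeta)$ to $(1,s_k1\zeta)$ then lies in $C_{0,i}\cap C_{1,i}$. Hence any $\omega\in U'$ has the required property. ∎

We embed the forest in $[0,1]$ using the injection $\varphi(\omega)=\sum_{i\ge0}2\omega_i3^{-i-1}\in(0,1]$. If $\omega$ begins with $L$ zeros, then $\varphi\le3^{-L}$ at $\omega$ and at all its neighbours along edges of level at least $L$.

## 6. An admissible estimator that is not extended Bayes

**Theorem 6.1.** *For every $n\ge2$ there are an admissible estimator $\delta$, a number $\epsilon>0$ and estimators $\delta_1,\delta_2,\dots$ such that*
$$\limsup_{t\to\infty}r(P,\delta_t)\le r(P,\delta)-\epsilon\qquad\text{for every }P\in\Theta .$$
*In particular, by Fatou's lemma, $\operatorname{gap}(\delta)\ge\epsilon$.*

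### 6.1. The estimator

Put $\kappa=3^{1-n}$. We need numbers $\frac12<b<a<1$ satisfying
$$b=a-\frac{a(1-a)}n,\qquad (a-b)(1-a)^n=\kappa\,(a+b-1)\,a^n.\tag{6.1}$$
The first equation defines $b$ as a strictly increasing function of $a\in[0,1]$. It gives $b=\frac12$ at some $a_0\in(\frac12,\frac12+\frac1{4n}]$. At $a_0$, the left side of the second equation exceeds the right side, because $((1-a_0)/a_0)^n\ge(3/5)^n>\kappa$. At $a=1$ the reverse inequality holds. So a solution exists.

For $0<j<n$, put
$$A_j=(1-a)^{n-j}(a/3)^j,\qquad B_j=(a/3)^{n-j}(1-a)^j,\qquad d_j=\frac{aA_j+(1-a)B_j}{A_j+B_j}.$$
Then
$$A_j(a-d_j)=B_j(d_j-1+a)>0.\tag{6.2}$$

Fix $\eta\in(0,\frac12)$, to be chosen later. Identify $(0,\omega)$ with the point $\eta\varphi(\omega)$, and $(1,\omega)$ with $1-\eta\varphi(\omega)$. Call these vertices *low* and *high*, respectively.

A *claw* consists of a vertex, its *centre*, and at most three neighbours, its *leaves*, joined to the centre by edges of distinct types. A sample is *regular* if its entries lie in one claw. On regular samples, define $\delta$ as follows.

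| Regular sample | $\delta$ |
|---|---|
| $n$ copies of a low vertex | $b$ |
| $n$ copies of a high vertex | $1-b$ |
| the two ends of an edge, the high end occurring $j$ times, $0<j<n$ | $d_j$ |
| contains two distinct high vertices | $a$ |
| contains two distinct low vertices | $1-a$ |

These cases are exclusive and exhaustive.

Give each $x\in(0,1)$ the *priority* $\min(x,1-x)$, and give $0$ and $1$ priority $1$. On an irregular sample, put $\delta=1$ if some entry of maximal priority is at most $\frac12$, and put $\delta=0$ otherwise. The function $\delta$ is symmetric. It is Borel because adjacency is given by countably many Borel partial maps.

The *balanced* distribution on a claw with three leaves puts mass $1-a$ on the centre and $a/3$ on each leaf.

### 6.2. Admissibility

**Lemma 6.2.** *For every $\eta$, the estimator $\delta$ is admissible.*

*Proof.* Let $\delta'\preceq\delta$ be a symmetric estimator, and put $\Delta=\delta'-\delta$. Fix a finite set $F\subseteq[0,1]$. We show that $\Delta=0$ on $F^n$.

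For $L\ge1$, colour the edge with low end $u$ and high end $v$ by the vector
$$\big(\lfloor L\Delta(u^{n-j}v^j)\rfloor\big)_{0\le j\le n}.$$
Let $U$ be the set of $\omega\in\Omega$ that begin with $L$ zeros and for which the components of $(0,\omega)$ and $(1,\omega)$ avoid $F$. The second requirement removes only countably many sequences.

Lemma 5.2 gives a claw with low centre $u$ and leaves $v_0,v_1,v_2$, and a claw with high centre $v$ and leaves $u_0,u_1,u_2$, such that $\{u,v_i\}$ and $\{u_i,v\}$ have the same colour for each $i$. Choose all six edges to have level at least $L$. Let $P_0$ and $P_1$ be the balanced distributions on the two claws. As $L\to\infty$, their means tend to $a$ and $1-a$. Adding the two risk inequalities gives
$$\mathbb E_{P_0}\Delta^2+\mathbb E_{P_1}\Delta^2+2\Big\{\mathbb E_{P_0}[(\delta-a)\Delta]+\mathbb E_{P_1}[(\delta-1+a)\Delta]\Big\}\le o(1).$$

We claim that the expression in braces is $O(1/L)$. Samples containing two distinct leaves contribute nothing. For each $i$ and each $0<j<n$, the samples on the two edges of type $i$ contribute
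$$\binom nj\Big[A_j(d_j-a)\,\Delta(u^{n-j}v_i^j)+B_j(d_j-1+a)\,\Delta(u_i^{n-j}v^j)\Big].$$
This is $O(1/L)$ by (6.2) and the equality of colours. The constant low samples contribute
$$(1-a)^n(b-a)\,\Delta(u^n)+(a/3)^n(a+b-1)\sum_i\Delta(u_i^n).$$
This is $O(1/L)$ by (6.1) and the equality of colours. The constant high samples are treated symmetrically. The claim follows, so $\mathbb E_{P_0}\Delta^2\to0$. Therefore $\Delta\to0$ uniformly on $\{u,v_0\}^n$.

Now let $S$ be $F$ together with a set $Z$ of two new symbols, with values $0$ and $1$. Substitute $u$ and $v_0$ for these symbols in $\delta$ and $\delta'$. Along a subsequence of $L$, the resulting functions on the finite set $S^n$ converge, say to $f$ and $f'$. Since $u\to0$ and $v_0\to1$, we have $f'\preceq f$. We have just shown that $f'=f$ on $Z^n$.

A sample that meets both $F$ and $\{u,v_0\}$ is irregular, and for large $L$ its entries of maximal priority lie in $F$. So $f(x,\cdot)$ is constant for every nonempty tuple $x$ from $F$. Lemma 4.2 gives $f'=f$, and hence $\Delta=0$ on $F^n$. ∎

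### 6.3. Excess Bayes risk

Call two points, not necessarily distinct, *compatible* if they lie in a common claw.

**Lemma 6.3.** *Consider a sequence of distributions $P_k$ for which the probability of an irregular sample tends to zero, where $\eta$ may depend on $k$. Then there are claws $K_k$ with $P_k(K_k)\to1$.*

*Proof.* We first show that a pairwise compatible set lies in a claw. This is clear if it has at most one point on each side. Otherwise it contains distinct points $x,x'$ on one side, and these have a unique common neighbour $v$. Any point of the set on the other side is adjacent to both, so equals $v$. Any further point on the side of $x$ shares a neighbour with each of $x$ and $x'$. It must be adjacent to $v$, since otherwise there would be a $6$-cycle. The edges to $v$ have distinct types by compatibility. In particular, the set has at most four points.

Let $\beta_k\to0$ be the probability that two draws from $P_k$ are incompatible, and put $\rho_k=\beta_k^{1/3}+1/k$. The atoms of mass at least $\rho_k$ are pairwise compatible, because $\rho_k^2>\beta_k$. So they lie in a claw. Let $R_k$ be the mass outside these atoms. Any five draws contain an incompatible pair or an equal pair. Hence $R_k^5\le10\beta_k+10\rho_k\to0$. ∎

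We use three perturbations. Each is bounded by $1$ in absolute value and vanishes where it is not specified.

- Let $h_0=1-2\delta$ on irregular samples.
- On regular samples with all entries high, let $h_1=1$ if the sample is constant and $h_1=-\kappa/(1-\kappa)$ otherwise. On regular samples with all entries low, use the opposite signs.
- On nonconstant samples carried by an edge of level less than $t$, let $h_{2,t}=1$ if the $t$-parent of the edge is low and $h_{2,t}=-1$ if it is high.

Put $\gamma=\sum_{0<j<n}\binom njA_j(a-d_j)\in(0,1)$.

**Lemma 6.4.** *We have $G_{h_0}\ge0$. Suppose that $\eta_k\to0$ and $G_{h_0}(P_k)\to0$, where quantities evaluated at $P_k$ are defined using $\eta_k$. Then:*

1. $\liminf_kG_{h_1}(P_k)\ge0$;
2. *if $\limsup_kG_{h_1}(P_k)\le0$, then $\liminf_k\liminf_tG_{h_{2,t}}(P_k)\ge\gamma$.*

*Proof.* Write $m=m(P)$. A sample with $\delta=1$ has an entry at most $\frac12$, so $\mathbb P_P(\delta=1)\le2n(1-m)$. Similarly $\mathbb P_P(\delta=0)\le2nm$. Therefore
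$$G_{h_0}(P)=(1-m)\,\mathbb P_P(\delta=1)+m\,\mathbb P_P(\delta=0)\ge\frac{\mathbb P_P(\text{irregular})^2}{4n}.\tag{6.3}$$
So Lemma 6.3 applies. Arguing along subsequences, we may assume that the centres of the claws $K_k$ are all on one side and that the leaf masses converge to $p_0,p_1,p_2$. Absent leaves have mass zero. Exchanging the sides changes the signs of $m-\delta$, $h_1$ and $h_{2,t}$ in the computation below, so we may take the centres to be low.

Put $\mu=p_0+p_1+p_2=\lim_k m(P_k)$. By convexity,
$$\sum_ip_i^n=\mu^n\big(\kappa+(1-\kappa)\theta\big)\qquad\text{for some }\theta\in[0,1].$$
When $\mu>0$, we have $\theta=0$ exactly when the $p_i$ are equal. The limit of $G_{h_1}(P_k)$ is
$$(\mu+b-1)\sum_ip_i^n-\frac{\kappa}{1-\kappa}(\mu-a)\Big(\mu^n-\sum_ip_i^n\Big)-(\mu-b)(1-\mu)^n .$$
This equals $(1-\theta)g_0(\mu)+\theta g_1(\mu)$, where
$$\begin{aligned}
g_0(\mu)&=\kappa(a+b-1)\mu^n-(\mu-b)(1-\mu)^n,\\
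g_1(\mu)&=(\mu-\tfrac12)\big(\mu^n-(1-\mu)^n\big)+(b-\tfrac12)\big(\mu^n+(1-\mu)^n\big).
\end{aligned}$$
Clearly $g_1>0$ and $g_0(0)>0$. For $\mu>0$, (6.1) gives
$$g_0(\mu)=\mu^n\big(\psi(a)-\psi(\mu)\big),\qquad \psi(\mu)=(\mu-b)\Big(\frac{1-\mu}{\mu}\Big)^n .$$
The function $\psi$ is positive only on $(b,1)$. There its derivative has the sign of $b-\mu+\mu(1-\mu)/n$, which is strictly decreasing and vanishes at $a$. So $g_0\ge0$, with equality only at $\mu=a$. This proves (1). It also shows that, under the hypothesis of (2), the limiting masses are balanced.

Under the balanced masses, an edge of level less than $t$ contributes $\gamma$ to $G_{h_{2,t}}$ if the centre is its $t$-parent, and $-\gamma$ otherwise. By (6.2), this is also true for a high centre. Once $t$ exceeds the three levels in $K_k$, the centre is the $t$-parent of at least two edges. Then $G_{h_{2,t}}(P_k)\ge\gamma-o(1)$ as $k\to\infty$, with an error bound independent of $t$. This proves (2). ∎

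*Proof of Theorem 6.1.* By Lemma 6.4(2), there is $\rho>0$ such that $\liminf_tG_{h_{2,t}}(P)\ge\gamma/2$ whenever $\eta$, $G_{h_0}(P)$ and $G_{h_1}(P)$ are all at most $\rho$. Put $C_1=2/\rho$. By Lemma 6.4(1), there is a positive $\rho'<\min(\rho,\frac12)$ such that $C_1G_{h_1}(P)\ge-\gamma/4$ whenever $\eta$ and $G_{h_0}(P)$ are at most $\rho'$.

Take $\eta=\rho'$ and $C_0=(C_1+2)/\rho'$, and put
$$H_t=C_0h_0+C_1h_1+h_{2,t}.$$
If $G_{h_0}(P)>\rho'$ or $G_{h_1}(P)>\rho$, then $G_{H_t}(P)\ge1$ for all $t$. Otherwise $\liminf_tG_{H_t}(P)\ge\gamma/4$. The functions $H_t$ are uniformly bounded. By (2.1), for a sufficiently small fixed $s>0$, the truncations $\delta_t$ of $\delta+sH_t$ have the required property. Admissibility is Lemma 6.2. ∎

## 7. A gap of order $n^{-2}$

The gap in Section 6 is exponentially small in $n$, because a large sample from a balanced claw nearly always reveals the centre. We now put most of the mass at $0$, so that the expected number of observations in the forest stays bounded.

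**Theorem 7.1.** *There are admissible estimators $\delta^{(n)}$, for $n\ge9$, such that $\liminf_n n^2\operatorname{gap}(\delta^{(n)})>0$.*

Theorem 1.1 follows by using Theorem 7.1 for all large $n$ and Theorem 6.1 for the finitely many remaining $n\ge2$.

### 7.1. The estimator

Identify $(\sigma,\omega)$ with the point $\frac12+(-1)^\sigma\varphi(\omega)/n$. A sample has the *reading* $(\sigma,j,k)$ if, for some vertex $v$ of side $\sigma$, its nonzero entries consist of $j$ copies of $v$ and $k$ distinct neighbours of $v$. In this section, a sample is *regular* if it has a reading. Four kinds of samples have two readings:

- the zero sample, with readings $(0,0,0)$ and $(1,0,0)$;
- for each $\sigma$, samples whose only nonzero entry is a vertex of side $\sigma$, with readings $(\sigma,1,0)$ and $(1-\sigma,0,1)$;
- *edge samples*, with readings $(0,1,1)$ and $(1,1,1)$.

Every other regular sample has exactly one reading. Put
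$$T_0=\{(3,0),(0,3),(2,2)\},\qquad T_1=\{(6,0),(0,6),(4,4)\},$$
and, with $0^0=1$,
$$p_{\alpha\beta}(j,k)=\frac{n!}{j!\,k!\,(n-j-k)!}\Big(\frac\alpha n\Big)^j\Big(\frac\beta n\Big)^k\Big(1-\frac{\alpha+\beta}n\Big)^{n-j-k}.$$
On a regular sample, define $\delta=\delta^{(n)}$ by
$$2n\,\delta=\frac{\sum(\alpha+\beta)\,p_{\alpha\beta}(j,k)}{\sum p_{\alpha\beta}(j,k)}\in[3,8].\tag{7.1}$$
Both sums run over the readings $(\sigma,j,k)$ of the sample and over $(\alpha,\beta)\in T_\sigma$. On an irregular sample, put $\delta=1$ if some entry lies in $(0,\frac23]$, and put $\delta=0$ otherwise. This defines a symmetric estimator.

### 7.2. Admissibility

**Lemma 7.2.** *The estimator $\delta$ is admissible.*

*Proof.* Let $\delta'\preceq\delta$ be a symmetric estimator, and put $\Delta=\delta'-\delta$. For $L\ge1$, colour the edge from $u$ on side $0$ to $v$ on side $1$ by
$$\big(\lfloor L\Delta(u\,0^{n-1})\rfloor,\ \lfloor L\Delta(v\,0^{n-1})\rfloor,\ \lfloor L\Delta(u\,v\,0^{n-2})\rfloor\big).$$
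By Lemma 5.2, there is an $\omega$ beginning with $L$ zeros such that each of $(0,\omega)$ and $(1,\omega)$ lies on $L$ edges of level at least $L$, with all $2L$ edges of the same colour.

For each $\sigma$ and each $(\alpha,\beta)\in T_\sigma$, form a distribution with mass $\alpha/n$ at $(\sigma,\omega)$, mass $\beta/(nL)$ at each of its $L$ chosen neighbours, and the remaining mass at $0$. Call these six distributions $P_i$. As $L\to\infty$, the mean of $P_i$ tends to the corresponding number $m_i=(\alpha+\beta)/(2n)$. Hence
$$\sum_i\mathbb E_{P_i}\Delta^2+2\sum_i\mathbb E_{P_i}[(\delta-m_i)\Delta]\le o(1).$$

Consider the second sum. Outcomes in which a neighbour is repeated have probability $O(1/L)$ and may be discarded. Take a remaining sample with a single reading $(\sigma,j,k)$. Its probabilities under the three distributions of side $\sigma$ are proportional to the numbers $p_{\alpha\beta}(j,k)$, so its contributions cancel by (7.1).

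On each of the four kinds of samples with two readings, $\Delta$ varies by at most $1/L$ over the samples that can occur. The probabilities of these kinds are exactly the corresponding numbers $p_{\alpha\beta}(j,k)$. By (7.1), their total contribution is $O(1/L)$.

It follows that $\sum_i\mathbb E_{P_i}\Delta^2\to0$. The zero sample has positive probability independent of $L$, so $\Delta(0^n)=0$. Lemma 4.1(c) now gives $\Delta=0$ on $\{0,1\}^n$.

Finally, let $x$ be a nonempty tuple from $(0,1)$, and consider the section $\delta(x,\cdot)$ on samples of zeros and ones. If $x$ has no entry in $(0,\frac23]$, the section is identically $0$. Otherwise it equals $1$ on every sample containing a $1$. Lemma 4.2 gives $\Delta=0$. ∎

### 7.3. Excess Bayes risk

*Proof of Theorem 7.1.* Suppose that $n^2e(\pi_n,\delta^{(n)})\to0$ along a subsequence, for some priors $\pi_n$. We pass to further subsequences without comment.

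**Step 1: reduction to finitely many distributions.** Choose $t_n$ so large that $\int z_n\,d\pi_n\le1/n$, where $z_n(P)$ is the probability of an edge sample of level at least $t_n$. Consider the following perturbations:

- $h_0$, equal to $1-2\delta$ on irregular samples and to $0$ elsewhere;
- $h_{\rm reg}$, the indicator of the regular samples;
- $h_{\rm zero}$, the indicator of the zero sample;
- $h_{\sigma jk}$, the indicator of the reading $(\sigma,j,k)$, for $2\le j+k\le4$ and $(j,k)\ne(1,1)$;
- $h_{\sigma11}$, the indicator of the edge samples of level less than $t_n$ whose $t_n$-parent has side $\sigma$.

By Lemma 2.3, each of these satisfies
$$\int 2nG_h\,d\pi_n\to0.\tag{7.2}$$
The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, we may therefore replace $\pi_n$ by a prior on a fixed finite number of distributions $P_{n,i}$, without changing these integrals or that of $z_n$. We may assume that the weights converge to numbers $w_i$.

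For $h=h_{\rm zero}$ and $h=h_{\sigma jk}$, the function $2nG_h$ is bounded uniformly in $n$ and $P$. Indeed, suppose that $h$ involves samples with exactly $q\le4$ nonzero entries, and put $y=n(1-P\{0\})$. Then
$$|2nG_h(P)|\le(2y+8)\,y^qe^{-y/2}.$$
So indices with $w_i=0$ do not contribute to the limit of (7.2) for these $h$.

**Step 2: the shape of the remaining distributions.** Fix $i$ with $w_i>0$, and write $P=P_{n,i}$. Since $z_n$ and $G_{h_0}$ are nonnegative, $z_n(P)\to0$ and $nG_{h_0}(P)\to0$. We have $\mathbb P_P(\delta=1)\le3n(1-m(P))$ and $\mathbb P_P(\delta=0)\le3n\,m(P)$. As in (6.3),
$$\mathbb P_P(\text{irregular})^2\le6nG_{h_0}(P)\to0.$$
In particular, the mass of $P$ outside $V\cup\{0\}$ is $o(1/n)$.

Every distribution $Q$ satisfies
$$2nG_{h_{\rm reg}}(Q)\ge2n\,m(Q)\,\mathbb P_Q(\text{regular})-8\ge-8.$$
Together with (7.2), this shows that $n\,m(P)$ is bounded. Let $\lambda$ be the restriction of $nP$ to $V$. We may assume that $\lambda(V)\to\Lambda<\infty$, and then $2n\,m(P)\to\Lambda$.

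Let $q\le4$, and let $R\subseteq V^q$ be a symmetric Borel set. The probability that the nonzero entries of the sample form a tuple in $R$ is $(e^{-\Lambda}/q!+o(1))\,\lambda^{\otimes q}(R)$. So the irregular $q$-tuples have $\lambda^{\otimes q}$-measure tending to zero.

Let $\alpha$ be the limit of the mass of the largest atom of $\lambda$, taken to be zero if there is no atom, and put $\beta=\Lambda-\alpha$. Write $N(v)$ for the set of neighbours of $v$. We claim that there are vertices $v=v_n$ with
$$\lambda\{v\}\to\alpha,\qquad \lambda(N(v))\to\beta,\qquad \sup_{x\ne v}\lambda\{x\}\to0.\tag{7.3}$$

If $\alpha>0$, let $v$ be a largest atom. The triple $(v,v,x)$ is irregular unless $x\in\{v\}\cup N(v)$. The quadruple $(v,v,x,x)$ is irregular unless $x=v$. These two facts give (7.3).

If $\alpha=0<\Lambda$, triples with a repeated entry have vanishing measure. So do triples consisting of a vertex and two distinct neighbours, because the two neighbours determine the vertex. Thus, up to vanishing measure, every triple consists of three distinct neighbours of one vertex. By Fubini's theorem, there is a pair of distinct points whose common neighbour $v$ satisfies $\lambda(N(v))\to\Lambda$. If $\Lambda=0$, any $v$ will do. This proves the claim.

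We may assume that $v$ has a fixed side $\sigma$. Let $D^\sigma_{jk}$ be the limit of (7.1) on samples with reading $(\sigma,j,k)$. By (7.3), for $2\le j+k\le4$,
$$2nG_{h_{\sigma jk}}(P)\to e^{-\Lambda}\frac{\alpha^j\beta^k}{j!\,k!}\big(\Lambda-D^\sigma_{jk}\big),\qquad 2nG_{h_{1-\sigma,j,k}}(P)\to0.$$
This includes the case $(j,k)=(1,1)$. Indeed, $z_n(P)\to0$, and $v$ is the $t_n$-parent of all but at most one of its edges of level less than $t_n$. The exceptional neighbour has vanishing mass by (7.3). We also have $2nG_{h_{\rm zero}}(P)\to e^{-\Lambda}(\Lambda-D^0_{00})$.

**Step 3: the limiting equations have no solution.** Each index with $w_i>0$ has produced a triple $(\sigma_i,\alpha_i,\beta_i)$. Write $\Lambda=\alpha+\beta$ and
$$\langle f\rangle_\sigma=\sum_{i:\,w_i>0,\ \sigma_i=\sigma}w_i\,e^{-\alpha_i-\beta_i}f(\alpha_i,\beta_i).$$
From (7.2),
$$\big\langle\alpha^j\beta^k(\Lambda-D_{jk}^\sigma)\big\rangle_\sigma=0\quad(2\le j+k\le4),\qquad \sum_\sigma\big\langle\Lambda-D_{00}^0\big\rangle_\sigma=0.\tag{7.4}$$
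Put $\tau=4(1+\sigma)$. Since $p_{\alpha\beta}(j,k)\to e^{-\alpha-\beta}\alpha^j\beta^k/(j!\,k!)$, formula (7.1) gives three facts.

- If $j,k\ge1$ and $j+k\ge3$, then $D_{jk}^\sigma=\tau$.
- We have $4<D_{11}^\sigma<8$, so $D_{11}^\sigma\ne\tau$.
- For $j\ge2$, the number $D_{j0}^\sigma=D_{0j}^\sigma$ is a weighted average of $3\tau/4$ and $\tau$, with odds $(3/2)^je^{1+\sigma}$ in favour of the smaller value. Hence $D_{30}^\sigma<D_{20}^\sigma$.

The polynomial $\alpha\beta\Lambda(\Lambda-\tau)$ is a linear combination of monomials $\alpha^j\beta^k$ with $j,k\ge1$ and $3\le j+k\le4$. By (7.4) and the first fact,
$$\big\langle\alpha\beta\Lambda(\Lambda-\tau)^2\big\rangle_\sigma=0.$$
So $\Lambda=\tau$ at every point of side $\sigma$ with $\alpha\beta>0$. The equation for $(j,k)=(1,1)$ becomes $(\tau-D_{11}^\sigma)\langle\alpha\beta\rangle_\sigma=0$. By the second fact, $\alpha\beta=0$ at every point.

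Put $M_j=\langle\alpha^j\rangle_\sigma$. Equations (7.4) now give $M_3=D_{20}^\sigma M_2$ and $M_4=D_{30}^\sigma M_3$. If $M_2>0$, the Cauchy–Schwarz inequality $M_3^2\le M_2M_4$ yields $D_{20}^\sigma\le D_{30}^\sigma$, contrary to the third fact. So $\alpha=0$ at every point, and the same argument applies to $\beta$. The last equation in (7.4) then forces $D_{00}^0=0$, whereas $D_{00}^0\ge3$.

This contradiction, together with Lemma 7.2, proves the theorem. ∎

## 8. The admissible estimators are not a complete class

Let $k=n-1$, $I=[\frac25,\frac35]$ and $O=[0,1]\setminus I$. Define $f:O^k\to[0,1]$ as follows. Put $f=1$ if some entry lies in $(0,\frac25)$. Failing that, put $f=0$ if some entry lies in $(\frac35,1)$. On $\{0,1\}^k$, put $f(1^k)=\frac14$ and $f=\frac34$ elsewhere.

**Lemma 8.1.** *There is a symmetric Borel function $\tilde f:O^k\to[0,1]$ such that*
$$\mathbb E_Q(\tilde f-\mu)^2<\mathbb E_Q(f-\mu)^2$$
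*for every distribution $Q$ on $O$ and every $\mu$ in the convex hull of $I\cup\{m(Q)\}$.*

*Proof.* Let $h_0=1-2f$ off $\{0,1\}^k$. Let $h_1=2^k-1$ at $1^k$, and $h_1=-1$ on the rest of $\{0,1\}^k$. Both functions vanish elsewhere. Put $\Gamma_i=\mathbb E_Q[(\mu-f)h_i]$.

Let $u=Q((0,\frac25))$ and $v=Q((\frac35,1))$. Then $1-\mu\ge2u/5$ and $\mu\ge2v/5$, so
$$\Gamma_0\ge\tfrac25\big(u^2+v^2(1-u)^{k-1}\big).$$
Thus $\Gamma_0\ge0$, and $\Gamma_0\to0$ forces $u,v\to0$.

When $Q$ is Bernoulli with mean $p$,
$$\Gamma_1=Y(\tfrac34-\mu)+W(\mu-\tfrac14),\qquad Y=1-p^k,\quad W=(2^k-1)p^k.$$
If $p\ge\frac12$, then $W\ge\max(Y,\frac12)$ and $\mu\ge\frac25$, so
$$\Gamma_1=\tfrac12Y+(W-Y)(\mu-\tfrac14)\ge\tfrac3{20}W\ge\tfrac3{40}.$$
If $p\le\frac12$, then $Y\ge\max(W,\frac12)$ and $\mu\le\frac35$, and the same bound follows symmetrically.

By continuity, $\Gamma_1\ge\frac1{20}$ whenever $u$ and $v$ are sufficiently small. Hence, for a large constant $C$, we have $C\Gamma_0+\Gamma_1\ge\frac1{20}$ for all the pairs $(Q,\mu)$ in question. Take $\tilde f=f+s(Ch_0+h_1)$ with $s>0$ small. ∎

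*Proof of Theorem 1.2.* By Suslin's theorem [11, Thm. 14.2], there is a Borel set $B\subseteq I\times(0,\frac14)$ whose projection $A\subseteq I$ is not Borel. For $x\in I$, modify $f$ to a function $f_x$ as follows. For each $w$ with $(x,w)\in B$, put $f_x(w^k)=w$, and put $f_x=\frac14$ on the rest of $\{w,1\}^k$.

If a sample has exactly one entry $x$ in $I$, and its other entries form $z\in O^k$, put $\delta=f_x(z)$. On all other samples put $\delta=\frac12$. This symmetric function is Borel, because the only possible $w$ in a modified sample is its smallest entry.

Let $\delta'\preceq\delta$ be a symmetric estimator. It suffices to show that $\delta'$ is inadmissible. By Lemmas 4.1 and 4.2, $\delta'=\delta$ on $O^n$. Adding a mass $s\downarrow0$ at $x\in I$ to a finitely supported distribution on $O$ then shows that $\delta'(x,\cdot)\preceq f_x$ on $O^k$.

Suppose that $(x,w)\in B$. We apply this inequality to three distributions in turn.

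- The point mass at $w$ shows that $\delta'(x,\cdot)=f_x$ at $w^k$.
- The distribution on $\{w,1\}$ with mean $\frac14$ then gives equality on the rest of $\{w,1\}^k$, including $1^k$.
- The Bernoulli distribution with mean $\frac34$ then gives equality on all of $\{0,1\}^k$.

Since $f_x=f$ on $\{0,1\}^k$, the Borel set
$$E=\{x\in I:\ \delta'(x,\cdot)=f\text{ on }\{0,1\}^k\}$$
contains $A$. As $A$ is not Borel, there is an $x\in E\setminus A$. For this $x$ we have $f_x=f$, and Lemma 4.2 gives $\delta'(x,\cdot)=f$ on all of $O^k$.

Obtain $\delta''$ from $\delta'$ by replacing $f$ with $\tilde f$ on the samples that consist of $x$ and $k$ points of $O$. If $P(O)=0$, the risk at $P$ is unchanged. Otherwise, with $Q=P(\cdot\mid O)$,
$$r(P,\delta'')-r(P,\delta')=nP\{x\}\,P(O)^k\ \mathbb E_Q\big[(\tilde f-m(P))^2-(f-m(P))^2\big].$$
The mean $m(P)$ lies in the convex hull of $I\cup\{m(Q)\}$. By Lemma 8.1, the difference is never positive, and it is negative when $P$ charges both $\{x\}$ and $O$. So $\delta'$ is inadmissible.

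Finally, a minimal complete class, when one exists, is the class of admissible procedures. Hence there is none here. ∎

## 9. Applications to nonstandard Bayes optimality and Blyth's method

In the terminology of [7], ${}^*\delta$ is *nonstandard Bayes* among a class of internal procedures if, under some internal prior, its Bayes risk exceeds that of every member of the class by at most one fixed infinitesimal. Duanmu and Roy prove that, in a sufficiently saturated model, a procedure is extended admissible among the finite mixtures of nonrandomized procedures if and only if its extension is nonstandard Bayes among the extensions of those mixtures [7, §5.2].

**Corollary 9.1.** *Let $\delta$ be as in Theorem 1.1, and let $\mathcal C$ be the class of finite mixtures of estimators. Then ${}^*\delta$ is nonstandard Bayes among $\{{}^*\delta':\delta'\in\mathcal C\}$, but not among ${}^*\mathcal C$.*

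*Proof.* The first assertion follows from admissibility and the theorem just quoted. For the second, every prior admits an estimator whose Bayes risk is smaller than that of $\delta$ by at least $\epsilon_0/(2n^2)$. By transfer, the same is true of internal priors and internal estimators. This margin is not infinitesimal. ∎

This answers question (vii) of [7, §9], and the second of the two problems posed in (ii) there. It also shows that the risk-continuity hypothesis in their theorem for compact parameter spaces [7, §6] cannot be replaced by continuity of the loss and weak continuity of the model. This remains so if the conclusion is weakened from Bayes to extended Bayes.

*Stein's condition* [18; 8, Def. 4.2] requires that, for every $P$ and every $\epsilon>0$, some prior satisfy $\pi\{P\}>0$ and $e(\pi,\delta)\le\epsilon\,\pi\{P\}$. *Blyth's method* requires measures, possibly improper, under which $\delta$ has finite Bayes risk and an excess Bayes risk that becomes negligible compared with the mass of a given set of parameters.

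**Corollary 9.2.** *The admissible estimator of Theorem 1.1 violates Stein's condition, and its admissibility cannot be proved by Blyth's method.*

*Proof.* Point priors show that $r(P,\delta)\ge\epsilon_0/n^2$ for every $P$. So $\delta$ has infinite Bayes risk under every measure of infinite mass. Under a finite measure, its excess Bayes risk is at least $\epsilon_0/n^2$ times the total mass. ∎

Thus the enlarged classes of priors in [7, 8, 9] are needed even for estimating a bounded mean from two observations.

## 10. Miscellaneous remarks

(i) The theorems are proved in ZFC, for the usual class of Borel procedures, and the choice of class matters. Under the continuum hypothesis there is a medial limit, that is, a universally measurable generalized limit that commutes with integration of bounded sequences [17]. By Jensen's inequality, the medial limit of the estimators $\delta_t$ in Theorem 6.1 is a universally measurable rule that dominates $\delta$.

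(ii) On the other hand, Lemmas 6.2 and 7.2 use only finitely supported distributions. They use measurability of the competitor only through the Baire property in Lemma 5.2. Any function that dominates either estimator therefore yields a subset of Cantor space without the Baire property. Our proof of Theorem 1.2 is less robust, since it uses Borel measurability itself.

(iii) An admissible estimator has risk at most $1/(4n)$ somewhere, since otherwise the sample mean would dominate it. So the supremum of the gaps of admissible estimators lies between $\epsilon_0/n^2$ and $1/(4n)$. We do not know its order, or whether it is $o(1/n)$.

(iv) Theorem 1.2 leaves open whether the *extended* admissible estimators form a complete class in this problem.

(v) Our estimators are discontinuous, as Theorem 2.4 requires. It would be useful to identify a class, substantially larger than the tame estimators, on which Wald's conclusion survives.
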